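# Gray Codes for Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobra showed that primitive data swaps link all the contingency tables that share the clique marginals of a decomposable graph. We prove that, for every such model and all values of the marginals, the same swaps can be arranged to visit each table exactly once. The tour can be closed into a cycle unless the graph of tables is a path, a grid of odd order, or one of two graphs with 10 and 12 vertices. When the marginals satisfy an explicit inequality, the first and last tables can be prescribed. An open tour, without prescribed ends, can be generated with delay and memory polynomial in the sample size and the number of variables.

**Keywords:** Contingency tables; Decomposable log-linear models; Exact distributions; Gray codes; Hamilton cycles; Markov bases.

## 1 Introduction

When the marginals $\mathbf n_{D_1},\dots,\mathbf n_{D_r}$ of a table of counts $\mathbf n$ are released, a user learns that the table belongs to

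$$\mathbf T=\{\mathbf x\ge 0 \text{ integer}:\ \mathbf x_{D_j}=\mathbf n_{D_j},\ j=1,\dots,r\}.\tag{1}$$

Disclosure limitation looks in $\mathbf T$ for a substitute for $\mathbf n$, and exact conditional tests sum over $\mathbf T$. Diaconis and Sturmfels (1998) explore this set with a Markov basis, a collection of moves that makes $\mathbf T$ a connected graph. The main theorem of Dobra (2003) gives such a basis when $D_1,\dots,D_r$ are the cliques of a decomposable graph. Its moves are *primitive*: each relocates two individuals.

Later work has mostly concerned the basis itself. Hoşten and Sullivant (2002) give quadratic Gröbner bases. Geiger et al. (2006) show that quadratic moves suffice for no other undirected graphical model, Dobra and Sullivant (2004) treat reducible models, and Hara et al. (2010) describe the minimal bases. Less is known about the graph on $\mathbf T$. Potka (2013) determines its vertex connectivity for square two-way tables whose line sums all equal the same number, at least three.

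Connectivity does not say whether one can walk through $\mathbf T$ without repeating a table. Such a walk is a *Gray code* (Mütze, 2023). Walsh (2000) gives one for tables with two rows, and Knuth (2011, Section 7.2.1.3, Exercise 63) outlines one for all two-way tables. The preprint arXiv:2612.51064 studies cycles and prescribed ends for two rows. Baggett and Yan (2026) settle the corresponding questions for two-way tables with entries 0 and 1. We know of no such theorem for general decomposable models, nor of cyclic codes for two-way tables of counts with arbitrary margins.

We strengthen Dobra's theorem without changing its hypotheses or its moves. Theorem 1 shows that a Gray code always exists and determines exactly when it can be cyclic. Theorem 2 allows arbitrary first and last tables under an inequality on the marginals. The induction on terminal cliques comes from Dobra's proof, and building a code one row at a time is Knuth's approach to two-way tables. The main new step is that splitting a category in two always preserves the existence of a cyclic code.

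Section 2 fixes notation and treats tables with two rows. Section 3 studies the splitting of a category. Section 4 proves the theorems and gives an algorithm. Section 5 contains an example, and Section 6 concludes.

## 2 Data Swapping and Gray Codes

Let $\mathcal G$ be a decomposable graph on $k$ variables with cliques $D_1,\dots,D_r$, and let $N$ be the total of $\mathbf n$. Fix a tree on the cliques with Dobra's Star Property. Thus, removing an edge $(D_i,D_j)$ leaves two families of cliques whose unions $V_i,V_j$ intersect in $S=D_i\cap D_j$. Write a cell as $(a,s,b)$ according to the partition $V_i\setminus S,\ S,\ V_j\setminus S$. Dobra's basis $\mathcal F$ consists of the moves

$$e_{(a,s,b')}+e_{(a',s,b)}-e_{(a,s,b)}-e_{(a',s,b')},\qquad a\ne a',\ b\ne b',\tag{2}$$

over all edges of the tree, where $e$ denotes a unit vector. The graph $\mathbf T_{\mathcal F}$ joins two tables of $\mathbf T$ when their difference is in $\mathcal F$.

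A *Hamilton path* or *cycle* visits every vertex once, and cycles have at least three vertices. A graph is *Hamiltonian* if it has a Hamilton cycle, and *Hamilton-connected* if any two distinct vertices are the ends of a Hamilton path. We write $\square$ for the Cartesian product and regard integer intervals as paths. A *grid* is a product of paths.

A grid of odd order is bipartite, hence not Hamiltonian. A rectangular grid with an even number of rows and at least two columns has a Hamilton cycle containing its first row: follow that row, zigzag through the other rows avoiding the first column, and return along that column. Hence a product of two graphs, each with a Hamilton path and at least two vertices, is Hamiltonian if its order is even.

A table with two rows and fixed margins is determined by its first row, which ranges over a set of the following kind.

**Definition 1.** *A slice is a nonempty set*

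$$L=\Big\{z\in\mathbb Z^C:\ l\le z\le h,\ \sum_c z_c=\rho\Big\},\tag{3}$$

*with two points adjacent when they differ by some $e_a-e_b$. For a linear order $\pi$ of the finite set $C$, the corner $g_L(\pi)$ is the lexicographically largest point of $L$.*

One obtains $g_L(\pi)$ from $l$ by raising the coordinates to their upper bounds, in the order $\pi$, until the total is $\rho$. We denote the reverse order by $\bar\pi$. A coordinate is *free* if it is not constant on $L$. A slice is a point, a path (two free coordinates), or *thick* (at least three).

In this section we take $l_c,h_c$ to be the extreme values of $z_c$ on $L$, and we ignore constant coordinates. We use three elementary facts.

**(S1)** A corner has at most one coordinate strictly between its bounds, and it is a corner of every smaller slice containing it. The reflection $z\mapsto -z$ takes corners to corners. Unless $L$ is a point, $g_L(\pi)\ne g_L(\bar\pi)$.

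**(S2)** A point $z$ of a thick slice equals $g_L(\pi)$ for at most a third of the orders. Indeed, if $z=g_L(\pi)$, $a\ne b$, $z_a>l_a$ and $z_b<h_b$, then $a$ precedes $b$. Such a pair exists, and a third free coordinate can replace $a$ or $b$. So a specified one of three coordinates is forced to be the first of them, or forced to be the last.

**(S3)** Suppose $L$ has $d\ge3$ free coordinates, including $c$. Each *level* $\{z\in L:z_c=t\}$ is a point or has $d-1$ free coordinates. Only the extreme levels can be points, and their corners are corners of $L$. In consecutive levels, the corners given by the same order are adjacent.

A *strip* is a slice with three free coordinates, one of which takes only two values. Number its points $1,\dots,\nu$ by the difference of the other two coordinates. The points then alternate between the two levels, points whose numbers differ by one or two are adjacent, and the corners are $1,2,\nu-1,\nu$. A strip with four points is a *rhombus*,

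$$\{w+i(e_a-e_c)+j(e_b-e_c):\ i,j\in\{0,1\}\}.\tag{4}$$

Its two corners with $i+j=1$ are called *obtuse*. They arise exactly from the orders in which $c$ lies between $a$ and $b$. We use this word for no other slice.

The next two lemmas belong to the two-row theory cited above, and we claim no novelty for them. Lemma 2 is stated by Knuth (2011). For completeness we prove both, by cutting along a coordinate as Naddef and Pulleyblank (1984) do for 0–1 polytopes.

**Lemma 1.** *Two distinct corners of a slice are the ends of a Hamilton path, unless both are obtuse. A slice with three free coordinates is Hamiltonian.*

*Proof.* We prove the first assertion by induction on $|L|$. With (S2), it implies the following: if $u$ is a corner of a slice that is a point or thick, then for at least two thirds of the orders a Hamilton path joins $u$ to $g(\pi)$.

Let $u\ne v$ be corners, and let $d$ be the number of free coordinates. The case $d=2$ is clear.

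*Suppose $d\ge4$.* The points $u,v$ differ in at least two coordinates. By (S1) we may assume $u_c=h_c>v_c$. Let $F$ be the top level of $c$, put $R=L\setminus F$, and let $F'$ be the top level of $R$.

For at least two thirds of the orders, a Hamilton path of $F$ joins $u$ to $g_F(\pi)$. The same proportion admits a Hamilton path of $R$ from $g_{F'}(\pi)$ to $v$. This is immediate if $R=F'$. Otherwise $F'$ is thick and $R$ is not a rhombus, so only the orders with $g_{F'}(\pi)=v$ fail. Some order works on both sides, and (S3) joins the two paths.

*Suppose $L$ is a strip.* Up to symmetry, the required paths are

- $1,3,5,\dots,6,4,2$;
- $1,2,\dots,\nu$;
- $1,\dots,\nu-2,\nu,\nu-1$;
- $2,1,3,\dots,\nu-2,\nu,\nu-1$, for $\nu\ge5$.

*Suppose $d=3$ and $L$ is not a strip.* Then $L$ consists of the points of the triangular lattice in a convex polygon, whose vertices are the corners. Take a side $F$ containing $u$ but not $v$. Let $u'$ be its other end and $w$ the next lattice point along the boundary. Then $w$ is a corner of the slice $R=L\setminus F$.

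The slice $R$ is not a rhombus. If it were, its level next to $F$ would have two points, so in Eq. 4 we could take the levels to be those of $j$. Since $L$ is not a strip, its bounds allow $i=2$ or $i=-1$. Then $(i,j)=(2,0)$ or $(-1,1)$ would lie in $R$, a contradiction.

If $w\ne v$, follow $F$, step to $w$ and apply induction to $R$. If $w=v$, then $\{v,u'\}$ is a side, and we repeat the argument from $v$ along that side. Both attempts fail only if $uu'$ and $u'v$ are sides of length one. The polygon is not a unit triangle, so the other side at $u$ then misses $v$, and we try it too. Failure there would give four sides of length one, making $L$ a rhombus. This proves the first assertion.

For the second, take a side $F$. The next level is either all of $L\setminus F$ and a single point, or a path whose ends are joined by a Hamilton path of $L\setminus F$. In both cases (S3) closes a cycle through $F$. ■

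**Lemma 2.** *A slice with at least four free coordinates is Hamilton-connected.*

*Proof.* We use induction on $|L|$. Given $u\ne v$, choose $c$ with $u_c\ne v_c$, taking at least three values on $L$ if possible. Cut $L$ between consecutive levels of $c$ into slices $U\ni u$ and $V\ni v$. Let $U',V'$ be the levels at the cut.

At least two thirds of the orders admit a Hamilton path of $U$ from $u$ to $g_{U'}(\pi)$ in each of these cases:

- $U$ is a point.
- $U$ has at least four free coordinates. Here $U'$ is thick, and we use induction and (S2).
- $U$ is a strip. Lemma 1 covers $u\in\{1,\nu\}$. Any other point $i$ is joined to $\nu$ by $i,i-2,\dots,i-3,i-1,i+1,\dots,\nu$, and symmetrically to $1$. Each of $1,\nu$ arises from a third of the orders.

If both $U$ and $V$ fall under these cases, a common order finishes the proof.

Otherwise we may assume that $U$ is a single level with three free coordinates and is not a strip. If $c$ took only two values, so would a second coordinate on which $u,v$ differ, and $U$ would be a strip. Thus $V$ has at least two levels, so $V$ is Hamilton-connected and $V'$ is thick.

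A Hamilton cycle of $U$ gives Hamilton paths from $u$ to two different points, and each of these has a neighbor in $V'$. By reflection, assume that passing to $V'$ raises one of the three coordinates other than $c$. If both points had $v$ as their only neighbor in $V'$, all three coordinates of $v$ would be at their upper bounds, and $V'$ would be a point. So we can enter $V$ away from $v$ and finish at $v$. ■

## 3 Splitting a Category

Suppose a category is split in two, with $\rho$ individuals assigned to the first half. The refinements of each old table form a slice. The next definition records how these slices fit together.

**Definition 2.** *A graph $X$ is an extension of a graph $B$ if its vertex set is the disjoint union of slices, called layers,*

$$L_y=\Big\{z\in\mathbb Z^C:\ 0\le z\le m_y,\ \sum_c z_c=\rho_y\Big\},\qquad y\in B,$$

*it contains the edges of every layer, and each edge $yy'$ of $B$ is of one of two kinds.*

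1. *A transfer: $\rho_{y'}=\rho_y$ and $m_{y'}-m_y=\sum_{i=1}^t(e_{b_i}-e_{a_i})$, where $0\le t\le2$ and all the $a_i,b_i$ are distinct. Points $z\in L_y$, $z'\in L_{y'}$ are adjacent whenever $z'-z$ is the sum of some, possibly none, of these $t$ vectors.*
2. *A shift: $m_{y'}=m_y$ and $\rho_{y'}=\rho_y\pm1$. Points $z\in L_y$, $z'\in L_{y'}$ are adjacent whenever $z'-z=\pm e_a$ for some $a$.*

*Additional edges are allowed in $X$.*

We call the entries of $m_y$ *capacities*. The *groups* of an edge are its pairs $\{a_i,b_i\}$ and the singletons formed by the other coordinates of positive capacity. An order is *admissible* for the edge if the members of each pair are consecutive. Writing $g_y$ for $g_{L_y}$, we have

$$g_y(\pi)\text{ is adjacent to }g_{y'}(\pi)\quad\text{for every admissible }\pi.\tag{5}$$

To see this, line up the units of capacity in the order $\pi$. The corner selects the first $\rho_y$ of them. A transfer moves the boundary between $a_i$ and $b_i$ by one unit, and a shift selects one unit more or fewer.

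The corners $g_y(\pi)$ with $\pi$ admissible are the *ports* of $L_y$ at the edge. A layer that is not a point has two distinct non-obtuse ports at each edge. Take $g_y(\pi)$ and $g_y(\bar\pi)$, where for a rhombus $\pi$ begins with the coordinate $c$ of Eq. 4.

Call two corners *linked* if a Hamilton path of their layer joins them. By Lemma 1, every corner is linked to some port at each edge. So a path that enters a layer at a corner can cover it and, by Eq. 5, enter any prescribed neighboring layer at a port. We call this *continuing* the path. It proves the following.

**Proposition 1.** *Given a Hamilton path of $B$, every extension of $B$ has a Hamilton path that covers the layers in the same order, each from corner to corner.* ■

Closing a cycle takes more care, because ports alone may leave a parity obstruction. We need two auxiliary constructions.

**Lemma 3.** *Let $X$ be an extension of a connected graph $B$ by transfers only. Suppose $C$ is partitioned into $C_1,C_2$ and no pair meets both. Then $\beta=\sum_{c\in C_1}z_c$ ranges over the same interval $J$ in every layer. Moreover, $X$ is an extension of a graph $X_1$, which is an extension of $B\,\square\,J$ whose layer over $(y,\beta)$ consists of the restrictions $z|_{C_1}$ of total $\beta$.*

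*Proof.* The number $\rho$ and the total capacities of $C_1$ and $C_2$ do not depend on $y$, so neither does $J$. Build $X_1$ with only the required edges. The edges from $B$ are transfers with the pairs in $C_1$, and those from $J$ are shifts.

Over a point of $X_1$, the restrictions $z|_{C_2}$ form a slice of total $\rho-\beta$. An edge of $X_1$ that changes $y$ is a transfer with the pairs in $C_2$. One that changes $\beta$ is a shift, and one inside a layer is a transfer with $t=0$. In each case the required edges belong to $X$. ■

For integer intervals $I,J\subset[0,M]$, let $W(M;I,J)$ be the extension of $I\,\square\,J$ with layers

$$L_{(\alpha,\beta)}=\{z\in\mathbb Z^2:\ 0\le z\le(\alpha,M-\alpha),\ z_1+z_2=\beta\}\tag{6}$$

and only the required edges. Changing $\alpha$ is a transfer with one pair, and changing $\beta$ is a shift. A layer has at least two points exactly when $0<\alpha,\beta<M$.

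**Lemma 4.** *Let $L_y,L_{y'}$ be neighboring layers of $W(M;I,J)$, with $|L_y|\ge2$. Their union has a Hamilton path between the two ends of $L_y$. If also $|L_{y'}|\ge2$, it has one from $g_y(\pi)$ to $g_{y'}(\bar\pi)$ for some $\pi$.*

*Proof.* The union is a strip with the layers as levels. For a shift, use the coordinates $(z_1,z_2,-\beta)$. For a transfer, use $(z_1,\alpha-z_1,-\alpha)$, whose first two entries range in $[0,\beta]$ and $[0,M-\beta]$. Obtuse corners lie in different layers, so Lemma 1 gives the first assertion. For the second, join the point $1$ to whichever of $\nu-1,\nu$ lies in the other layer. ■

Call an edge *rigid* if it is a transfer with exactly two groups, each having just one coordinate of positive capacity in each of the two layers.

**Proposition 2.** *Every extension of a Hamiltonian graph is Hamiltonian. If a Hamilton cycle of the base has no rigid edge, the new cycle can be chosen to cover one prescribed layer in a single piece, from corner to corner.*

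*Proof.* Let $L_1,\dots,L_s$ be the layers along the cycle, with $s\ge3$. Let $\varepsilon_i$ be the base edge between $L_i$ and $L_{i+1}$, indices modulo $s$. We may rotate or reverse the numbering. In each case below, the earlier cases are assumed not to apply.

*(i) Some layer is a point.* Start there and continue around the cycle.

*(ii) Some layer has at least three ports at one of its two edges.* Say this is $L_1$ at $\varepsilon_1$. Choose three admissible orders giving distinct ports of $L_1$, at most one of them obtuse. Choose distinct non-obtuse ports $v,v'$ of $L_2$ at $\varepsilon_2$.

Each of the three orders gives a corner of $L_2$ different from $v$ or from $v'$. We may therefore assume that two of them give corners different from $v$, hence linked to $v$. Let $w,w'$ be the corresponding ports of $L_1$.

Leave $L_2$ at $v$ and continue through $L_3,\dots,L_s$ to a corner of $L_1$. Since $w,w'$ are not both obtuse, this corner is linked to one of them. Cover $L_1$, cross $\varepsilon_1$, and cover $L_2$ ending at $v$.

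From now on each layer has exactly two ports at each edge, neither of them obtuse.

*(iii) Some port $w$ of $L_1$ at $\varepsilon_1$ is not a port at $\varepsilon_s$.* Leave from $w$ and continue around. We return at a corner different from $w$, and so linked to it.

From now on each layer has the same two ports at both of its edges.

*(iv) Some edge, say $\varepsilon_1$, is not rigid.* We claim that, for some admissible $\pi$, the union $L_1\cup L_2$ has a Hamilton path from $g_1(\pi)$ to $g_2(\bar\pi)$. It also has one from $g_1(\pi)$ to $g_2(\pi)$, crossing by the order $\bar\pi$. So we can leave $g_1(\pi)$ through $\varepsilon_s$, cover $L_s,\dots,L_3$, and close the cycle from whichever port of $L_2$ we reach.

We prove the claim. The vectors of group totals form a slice whose corners come from ports. With three or more groups this slice would be thick, and (S2) would give three ports. Hence there are at most two groups. If $\varepsilon_1$ is a shift, or a transfer with one group, Lemma 4 applies.

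Otherwise $\varepsilon_1$ is a transfer with two groups $C_1,C_2$. The claim is symmetric in the two layers, so we may assume that $C_1$ has two coordinates of positive capacity in $L_2$. Let $M\ge2$ be its total capacity.

Placing $C_1$ first or last gives the largest and smallest totals on $C_1$, and these are different. If either were strictly between $0$ and $M$, reversing the pair $C_1$ would give a third port. So they are $M$ and $0$. By the same reasoning, in a layer where $C_2$ has two positive capacities, $C_2$ is full or empty at both ports. Thus each of the totals $M$ and $0$ on $C_1$ determines a single point of each layer.

By Lemma 3, $L_1\cup L_2$ is an extension of $W=W(M;\{\alpha_1,\alpha_2\},[0,M])$, where $\alpha_i$ corresponds to $L_i$ and $0<\alpha_2<M$. By Proposition 1, it suffices to find a Hamilton path of $W$ from the point over $(\alpha_1,M)$ to the point over $(\alpha_2,0)$. The base of $W$ is a ladder with $M+1$ rungs.

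If $M$ is even, zigzag across all the rungs and apply Proposition 1. If $M$ is odd, omit the vertex $(\alpha_1,M-1)$, zigzag across the other $M$ rungs, and apply Proposition 1 to that path. Lemma 4 then absorbs the omitted layer into the layer over $(\alpha_2,M-1)$, which has at least two points. This proves the claim.

*(v) Every edge is rigid.* The layers are paths with a common number $\nu$ of points, and consecutive layers are matched by isomorphisms. Number the points consistently along $L_1,\dots,L_s$. Over $\varepsilon_s$, the matching is $j\mapsto j$ or $j\mapsto\nu+1-j$.

The matching edges form disjoint cycles $Z_1,\dots,Z_{\nu'}$ covering all vertices, where $\nu'=\nu$ or $\lceil\nu/2\rceil$ and $Z_j$ contains all the points numbered $j$. For each $j<\nu'$, remove the matching edges numbered $j$ and $j+1$, over $\varepsilon_1$ if $j$ is odd and over $\varepsilon_2$ if $j$ is even. Insert the two layer edges joining their ends. No edge is used twice, and the cycles merge into one.

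For the second assertion, cases (i)–(iii) cover every layer in one piece. In case (iv), choose $\varepsilon_1$ away from the prescribed layer. ■

**Proposition 3.** *If $|I|,|J|\ge2$, then $W(M;I,J)$ is Hamiltonian unless $M=2$ and $I=J=\{0,1,2\}$.*

*Proof.* If $|I||J|$ is even, apply Proposition 2. Otherwise both sizes are odd, and we may assume $M\ge3$.

Temporarily number the columns and rows of $I\,\square\,J$ from $0$. The rows other than row $0$ have a Hamilton cycle containing row $1$. Splice in $(1,0),(2,0),\dots$ two at a time. The resulting cycle misses only $(0,0)$, and it necessarily contains $(1,0),(1,1),(0,1)$ consecutively. Exchanging $(1,1)$ for $(0,0)$ gives a cycle missing only $(1,1)$.

We can thus omit a vertex $y_0$ that has a neighbor $y_1=(\alpha,\beta)$ with $0<\alpha,\beta<M$. If an endpoint of $I$ or $J$ is strictly between $0$ and $M$, take an end of the corresponding side of the grid and its neighbor on that side. Otherwise $I=J=[0,M]$ with $M\ge4$, and we take $y_0=(1,1)$, $y_1=(1,2)$.

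No edge is rigid, so Proposition 2 lifts the cycle missing $y_0$ with $L_{y_1}$ in one piece. Lemma 4 absorbs $L_{y_0}$. ■

**Proposition 4.** *Let $B$ have a Hamilton path, and let $X$ be an extension of $B$ by transfers in which every layer has at least four free coordinates. Then $X$ is Hamilton-connected.*

*Proof.* Consider the required edges between neighboring layers $L,L'$. They preserve group totals. Every point $z$ of either layer lies on one: add $e_{b_i}-e_{a_i}$ exactly when $z_{a_i}>0$.

We show that three of these edges are disjoint. Otherwise, by König's theorem, two points cover them all, necessarily one point $z\in L$ and one point $z'\in L'$. Then all points of $L\setminus\{z\}$ have the same group totals. With three or more groups this is impossible, since at least three vectors of totals occur. With two groups, both are pairs of positive capacities. There are then just two vectors of totals only if $\rho=1$ or $\rho$ is one less than the total capacity, and in those cases each vector occurs twice. This is again a contradiction.

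List the layers as $L_1,\dots,L_s$ along the Hamilton path. Let $u\in L_i$ and $v\in L_j$ be distinct, with $i\le j$. By Lemma 2 we can cover $L_i,\dots,L_j$ in turn from $u$ to $v$, always crossing by an edge that avoids the current entry point and $v$.

Insert the other layers one at a time, moving outward. Suppose our path contains a Hamilton path of $L$, and $L'$ is next. Assign to each point of $L$ a neighbor in $L'$, using at least three different neighbors. At least two edges of the Hamilton path of $L$ have ends with different assigned neighbors. Replace one such edge by a detour covering $L'$, using Lemma 2. When $i=j$, having two choices lets us start in both directions. ■

## 4 Decomposable Graphical Models

Merging two categories at just one separator value takes us outside the class of graphical models. We therefore use a slightly larger class.

**Definition 3.** *A system on a tree assigns to each node a finite set of parts with positive integer weights. For each edge, the parts at its two ends are partitioned into junctions, each having equal total weight at the two ends. A junction with $a$ parts at one end and $b$ at the other has size $a\times b$.*

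*A cell is a choice of one part at every node such that adjacent choices lie in a common junction. A table is a multiset of cells using each part as many times as its weight. A swap takes two cells through the same junction and exchanges their portions on one side of its edge. The graph $\Gamma(\mathcal S)$ of a system $\mathcal S$ joins distinct tables related by a swap.*

For the set in Eq. 1, take as parts at $D_j$ the cells of $\mathbf n_{D_j}$ with positive counts, weighted by those counts. Form junctions according to the value on the separator. By the Star Property, compatible parts determine a unique cell of the $k$-way table. The swaps that change a table are the moves in Eq. 2, so $\Gamma(\mathcal S)=\mathbf T_{\mathcal F}$.

### 4.1 Gray Codes for Decomposable Graphical Models

**Proposition 5.** *Let $q,q'$ be parts at a leaf that lie in the same junction, and form $\mathcal S'$ by merging them and adding their weights. Then $\Gamma(\mathcal S)$ is an extension of $\Gamma(\mathcal S')$ by transfers, whose coordinates are the cells containing the merged part. If $q,q'$ are the only leaf parts of their junction, the two cells of every pair have the same part at the neighbor of the leaf.*

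*Proof.* Let $C$ be this set of cells, and for a table $y$ of $\mathcal S'$ let $m_y$ be its counts on $C$. A table of $\mathcal S$ over $y$ is specified by the number $z_c$ of copies of each $c\in C$ that receive $q$. The constraints are $0\le z\le m_y$ and that $\sum z_c$ equals the weight of $q$. The edges of this slice are swaps at the leaf.

An edge $yy'$ replaces two cells by two others, all four distinct. Match each old cell with the new cell that has the same portion on the leaf's side of the swap. Matched cells are both in $C$ or both outside it, which gives at most two disjoint pairs. If $z'-z$ is as in Definition 2, the refined tables differ by the same swap, with $q$ or $q'$ in place of each occurrence of the merged part. So the edge is a transfer.

Under the last hypothesis, a swap at the leaf's own edge that changes $y$ involves no cell of $C$. For a swap at any other edge, the leaf's side contains its neighbor. ■

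If every junction at a leaf has just one leaf part, deleting the leaf does not change the graph. Mergers and deletions reduce any system to a single node, which has one table. Propositions 1 and 5 therefore show that **the graph of every system has a Hamilton path.**

**Proposition 6.** *If some junction has size $a\times b$ with $a\ge2$ and $b\ge3$, then $\Gamma(\mathcal S)$ is Hamiltonian.*

*Proof.* By mergers and deletions, reduce the tree to the edge of that junction. Both nodes are now leaves. Merge until the junction has size $2\times3$ and all others have size $1\times1$. The graph is then a slice with three free coordinates. Apply Lemma 1 and Propositions 2 and 5. ■

Two small graphs appear in the main theorem. Take a cycle of length eight, and join four alternate vertices of it to every vertex of a disjoint graph. Call the result $E_{10}$ if that graph is a single edge, and $E_{12}$ if it is a cycle of length four. Neither is Hamiltonian, because deleting the four alternate vertices leaves five components.

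**Theorem 1.** *Let $\mathcal G$ be a decomposable graph and $\mathbf n$ any table of counts. Then $\mathbf T_{\mathcal F}$ has a Hamilton path. It has a Hamilton cycle if and only if it is not isomorphic to a path, a grid of odd order, $E_{10}$ or $E_{12}$.*

*Proof.* We have proved the first assertion, and the listed graphs are not Hamiltonian. It remains to find a cycle in all other cases.

*Step 1: reduction to junctions of size $1\times1$ and $2\times2$.* Suppose a junction has one part $p$ at one end and parts $q_1,\dots,q_b$ at the other, with $b\ge2$. Replace $p$ by parts $p_i$ with the weights of the $q_i$, and replace the junction by the junctions $\{p_i,q_i\}$. In every other junction containing $p$, put all the $p_i$ in its place. Cells and tables are unchanged, and every new swap is an old swap.

There are at most $rN$ parts, so repetition ends in a system $\mathcal S$ whose graph is a spanning subgraph of $\mathbf T_{\mathcal F}$. By Proposition 6, we may assume that each junction of $\mathcal S$ has size $1\times1$ or $2\times2$. Call those of size $2\times2$ *active*. For an active junction $\sigma$, the $2\times2$ tables with its weights as margins are indexed by an interval $J_\sigma$ with at least two points.

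A *piece* is a maximal set of parts connected through junctions of size $1\times1$. Each part lies in one junction per incident edge, so a piece occupies a subtree and has one part at each of its nodes. Its parts have a common weight, and every cell is a union of pieces. A piece *meets* an active junction if it contains one of its parts. It meets at most one active junction on each edge.

*Step 2: no piece meets two active junctions.* Then each cell passes through at most one active junction. A table is an independent choice of a $2\times2$ table at each of them, so $\Gamma(\mathcal S)$ is the product of the paths $J_\sigma$. The moves for different junctions have disjoint supports of size four. Hence no further differences of tables are primitive, and $\mathbf T_{\mathcal F}$ is this grid. The theorem holds in this case.

*Step 3: isolating two junctions.* Otherwise choose distinct active junctions $\sigma,\tau$ that meet a common piece, with their edges as close as possible. Let $\Pi$ be the shortest path of the tree containing both edges.

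An active junction $\kappa$ at a leaf can be *closed*: replace its two leaf parts by copies of its two other parts, and replace $\kappa$ by two junctions of size $1\times1$. The resulting system $\mathcal S'$ has the same graph as the one obtained by merging the two leaf parts. Apply Proposition 5 and Lemma 3, partitioning the coordinates by their part at the neighbor of the leaf. For every connected graph $H$, treating its edges as transfers with $t=0$, we find that

$$\Gamma(\mathcal S)\,\square\,H\ \text{ arises from }\ \Gamma(\mathcal S')\,\square\,J_\kappa\,\square\,H\ \text{ by two extensions.}\tag{7}$$

Close junctions and delete leaves until the tree is $\Pi$. Then close the active junctions other than $\sigma,\tau$ on its two end edges. These operations give no two active junctions a new common piece. Any other remaining active junction lies on an inner edge of $\Pi$, so by minimality it shares no piece with another active junction. As in Step 2, it contributes an independent factor.

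Let $Y$ be the factor formed by the cells through $\sigma$ or $\tau$. By Eq. 7, $\Gamma(\mathcal S)$ arises by extensions from $Y\,\square\,H$, where $H$ is now the product of the $J_\kappa$ over all active $\kappa\ne\sigma,\tau$ of $\mathcal S$. By Proposition 2, we are done if $Y\,\square\,H$ is Hamiltonian. Taking a product with a path is itself an extension, so we are also done if $Y$ is Hamiltonian.

*Step 4: the graph $Y$.* One or two pieces meet both $\sigma$ and $\tau$. Let $P$ be one of them, with weight $M$. Fix leaf parts $q_\sigma$ of $\sigma$ and $q_\tau$ of $\tau$. Let $\alpha$ count the cells of a table containing $P$ and $q_\sigma$, and let $\beta$ count those containing $P$ and $q_\tau$. Use these counts to index $J_\sigma$ and $J_\tau$.

Closing $\tau$ reduces $Y$ to the path $J_\sigma$. Lemma 3, with $C_1$ the two cells through $P$, shows that $Y$ is an extension of $W(M;J_\sigma,J_\tau)$. By Propositions 2 and 3, we may assume that every common piece has weight two and that $J_\sigma=J_\tau=\{0,1,2\}$. If there is a second common piece, its counts are $2-\alpha$ and $2-\beta$.

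A vertex of $Y$ is now determined by $(\alpha,\beta)$, except that for $\alpha=\beta=1$ each common piece can be completed in two ways. The eight determined vertices form a cycle. Those over $(1,1)$ form an edge or a cycle of length four, and each is adjacent to the four vertices at which exactly one of $\alpha,\beta$ equals $1$. No swap changes both $\alpha$ and $\beta$. Thus $Y$ is $E_{10}$ or $E_{12}$.

In either case $Y$ has even order and a Hamilton path. So $Y\,\square\,H$ is Hamiltonian unless $H$ is a single vertex.

*Step 5: the edges discarded in Step 1.* If $H$ is a single vertex, no junction was closed, and $\Gamma(\mathcal S)\cong Y$. If $\mathbf T_{\mathcal F}$ has no other edges, it is one of the listed exceptions.

An additional edge reassembles the pieces of two cells into two other cells. This is possible only by exchanging at $\sigma$, at $\tau$, or at both. Since the edge is not in $Y$, both cells pass through both junctions and differ in all three of their pieces. Hence $Y=E_{12}$.

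Two copies of each of these cells give a vertex with $\alpha,\beta\in\{0,2\}$, and the same move takes that vertex to one over $(1,1)$. Follow this edge, cover the four vertices over $(1,1)$, step to a neighbor of the starting vertex on the cycle of length eight, and go the long way around. This is a Hamilton cycle. ■

**Example 1.** All four exceptions occur with binary variables.

- A $2\times2$ table with fixed margins gives a path.
- A $2\times2\times2$ table with all entries of $\mathbf n_{\{1,2\}}$ and $\mathbf n_{\{2,3\}}$ equal to $2$ gives the $3\times3$ grid.
- A four-way table with $\mathbf n_{\{1,2\}}=\mathbf n_{\{2,3\}}=\mathbf n_{\{3,4\}}=\begin{pmatrix}2&2\\2&0\end{pmatrix}$ gives $E_{10}$.
- A $2\times2\times2$ table under complete independence, with all one-way marginals $(2,2)$, gives $E_{12}$. ■

Proposition 6 gives the two-way case directly.

**Corollary 1.** *The $a\times b$ tables with prescribed positive margins of equal total have a cyclic Gray code by primitive moves whenever $a,b\ge2$ and $(a,b)\ne(2,2)$.*

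An additional condition lets us choose both ends of the code.

**Theorem 2.** *In the setting of Theorem 1, let $D$ be a leaf of the clique tree, $D'$ its neighbor, and $s$ a cell of the separator $D\cap D'$. Suppose that two positive entries of $\mathbf n_D$ extending $s$ have a sum exceeding that of any three or fewer entries of $\mathbf n_{D'}$ extending $s$. Then $\mathbf T_{\mathcal F}$ is Hamilton-connected.*

*Proof.* Merge the two corresponding parts. In every table of the merged system, the cells containing the merged part use at least four parts at $D'$. Each layer in Proposition 5 therefore has at least four positive capacities, and $\rho$ is strictly between zero and their sum. The graph of the merged system has a Hamilton path, so Proposition 4 applies. ■

The Hamilton path of Theorem 1 can be produced without storing $\mathbf T$ or $\mathcal F$.

**Algorithm 1.** *Reduce the system to one node, using at most $rN$ mergers. Store each table as a list of $N$ cells. For every merger, run a routine that turns the list for $\mathcal S'$ into the list for $\mathcal S$, on demand. Starting at any corner of the first layer, it repeats these steps.*

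1. *Hold the current table $y$ of $\mathcal S'$ and request the next one, $y'$.*
2. *Choose a port at $yy'$ linked to the current corner, from the two non-obtuse ports described after Eq. 5. In the last layer choose any linked corner, and in a one-point layer keep that point.*
3. *Output the Hamilton path of the layer given by Lemma 1.*
4. *Enter the next layer by Eq. 5.*

A layer has at most $N$ positive capacities. The recursion in Lemma 1 splits a slice into two nonempty slices, each with a smaller value of $\sum_c(h_c-l_c)$, so its depth is at most $N$. The orders to be avoided at a split are described by two triples of coordinates, as in (S2) and Eq. 4. A suitable order is therefore found by trying the arrangements of at most six coordinates.

Initialization requires at most $rN+1$ outputs from each routine. Afterwards, each request causes at most one request to the routine below. Hence the memory and the time between consecutive tables are polynomial in $N$ and $k$, although the number of cells may be exponential in $k$.

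## 5 Example

Dobra (2003) illustrates his basis with the data of Edwards and Havránek (1985), which classify 1841 workers by six binary variables $A,\dots,F$. The fixed marginals are $\mathbf n_{BF}$, $\mathbf n_{ABCE}$ and $\mathbf n_{ADE}$.

The clique $\{B,F\}$ is a leaf with neighbor $\{A,B,C,E\}$. The workers with $B=\text{no}$ occupy both cells of $\mathbf n_{BF}$ available to them, and all eight cells of $\mathbf n_{ABCE}$. The first two counts add up to all these workers, while no three of the other eight do. Theorem 2 therefore applies.

Consequently, given any other table with the released marginals, there is a sequence of primitive swaps that starts at the data, ends at that table, and passes through every feasible table exactly once. There is also a Hamilton cycle. Sending each table to its successor on the cycle defines a one-to-one replacement rule that changes every table by a single swap.

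## 6 Conclusions

For every decomposable model, the moves that connect the tables with given marginals also list them without repetition. The four cases in Theorem 1 are the only obstructions to a cyclic list. Along such a list, the hypergeometric weight and any statistic that is a sum over cells can be updated from four entries.

The condition in Theorem 2 is only sufficient, and we have not classified the Hamilton-connected cases. Algorithm 1 produces an open list, and we make no claim about the cost of generating a cyclic one. The results also give no bound on the mixing time of random walks on $\mathbf T_{\mathcal F}$.

## References

arXiv:2612.51064. "Hamilton Paths with Prescribed Ends and Hamilton Cycles in Bounded-Composition Graphs." Preprint.

Baggett, J. S. and Yan, H. (2026). "Interchange Graphs of (0,1)-Matrices Are Maximally Hamiltonian." arXiv:2607.13165.

Diaconis, P. and Sturmfels, B. (1998). "Algebraic Algorithms for Sampling from Conditional Distributions." *The Annals of Statistics*, 26, 363–397.

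Dobra, A. (2003). "Markov Bases for Decomposable Graphical Models." *Bernoulli*, 9, 1093–1108. Preprint dated February 13, 2002.

Dobra, A. and Sullivant, S. (2004). "A Divide-and-Conquer Algorithm for Generating Markov Bases of Multi-way Tables." *Computational Statistics*, 19, 347–366.

Edwards, D. and Havránek, T. (1985). "A Fast Procedure for Model Search in Multidimensional Contingency Tables." *Biometrika*, 72, 339–351.

Geiger, D., Meek, C., and Sturmfels, B. (2006). "On the Toric Algebra of Graphical Models." *The Annals of Statistics*, 34, 1463–1492.

Hara, H., Aoki, S., and Takemura, A. (2010). "Minimal and Minimal Invariant Markov Bases of Decomposable Models for Contingency Tables." *Bernoulli*, 16, 208–233.

Hoşten, S. and Sullivant, S. (2002). "Gröbner Bases and Polyhedral Geometry of Reducible and Cyclic Models." *Journal of Combinatorial Theory, Series A*, 100, 277–301.

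Knuth, D. E. (2011). *The Art of Computer Programming*, Vol. 4A. Addison–Wesley.

Mütze, T. (2023). "Combinatorial Gray Codes—an Updated Survey." *The Electronic Journal of Combinatorics*, Dynamic Survey DS26.

Naddef, D. J. and Pulleyblank, W. R. (1984). "Hamiltonicity in (0–1)-Polyhedra." *Journal of Combinatorial Theory, Series B*, 37, 41–52.

Potka, S. (2013). "Higher Connectivity of Fiber Graphs of Gröbner Bases." *Journal of Algebraic Statistics*, 4, 93–107.

Walsh, T. R. (2000). "Loop-Free Sequencing of Bounded Integer Compositions." *Journal of Combinatorial Mathematics and Combinatorial Computing*, 33, 323–345.
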